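\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\State}{\mathcal S}
\newcommand{\Action}{\mathcal A}
\newcommand{\Gap}{\mathrm{NG}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\oQ}{\overline Q}

\title{\bf The Limits of Actor-Dual-Critic Dynamics:\\ Unequal Slow Critics and Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donmez, Arslantas and Sayin introduced the actor-dual-critic dynamics, an independent and payoff-based learning rule with a convergence guarantee in identical-interest stochastic games. We show that two hypotheses of this guarantee are essential. First, let agent $i$ update its slow critic with step size $c_i/(k+1)$. For every positive discount factor, the dynamics converge in all identical-interest games with positive transitions \emph{if and only if the constants $c_i$ are equal}. For any mismatch, however small, there is a three-state game in which the agents cycle forever with high probability, with a Nash gap that does not shrink with the mismatch. Second, even with equal step sizes, the guarantee does not extend to Markov potential games. We give a two-action example in which each agent has a strictly dominant action, these actions are jointly best for both, and yet the agents take turns abandoning them forever. Both examples concern the stochastic algorithm itself, run from its prescribed initialization.
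\end{abstract}

\section{Introduction}

Independent learning is attractive in multi-agent reinforcement learning because it asks so little of the agents. Each one observes the state and its own reward, and adapts without a model of the others. Stochastic games are the standard setting for asking whether such adaptation leads to equilibrium.

A successful approach lets strategies respond to stage games built from slowly changing value estimates. The actor-dual-critic (ADC) dynamics of \citet{DAS} do this with payoff feedback alone, and come with guarantees for both zero-sum and identical-interest games. Each agent keeps a private value estimate, its \emph{slow critic}. The identical-interest analysis rests on showing that the mismatch between these private estimates vanishes, which uses both the common reward and a common step size.

\subsection{Contributions}
Independent agents have no reason to share a step size. Indeed, \citet{DAS} analyze the slow step $1/(k+1)$ and simulate $10/(k+1)$. One might also expect a potential function to serve as well as a common reward, as it does in static games. We therefore ask:
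\begin{center}
\emph{Does convergence survive if the slow critics run at slightly different speeds,\\ or if the common reward is replaced by a common potential?}
\end{center}
Both answers are \emph{negative}, for every positive discount factor.

\textit{No tolerance for unequal slow critics:} For any $c_1\ne c_2$, we construct an identical-interest game in which the agents repeatedly walk down a long staircase of payoffs. At each step, the mover believes that it is helping the team. A small disagreement between the critics suffices for each step, and the total fall is large enough to recreate the disagreement. The resulting Nash gap is of order $\gamma/(1-\gamma)$, whatever the mismatch.

\textit{A matching convergence result:} With equal constants, we prove convergence under timescale separation alone. This removes the additional step-size assumption of \citet{DAS} and makes the characterization exact.

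\textit{Failure in Markov potential games:} We construct a game in which actions change the timing of future visits to a state, but not their discounted number. Exact values are insensitive to this choice. Critics that are still adjusting are sensitive to it, and the agents keep each other's critics adjusting forever.

\subsection{Related Work}
Best-response dynamics with slow value updates were developed for zero-sum stochastic games by \citet{LPX} and \citet{SPO}. \citet{BL} treated identical-interest games through the approximate monotonicity of the value estimates, and \citet{SZO} handled private estimates when a single agent controls the transitions. Our convergence proof builds on their monotonicity idea and on the use of Sard's theorem by \citet{BHS}.

Agent-dependent step sizes are known to be tolerated in neighboring settings. For zero-sum games, \citet{SC} and \citet{AYYS} proved convergence of related dynamics when the discount factor is small relative to the step-size ratios. The former list other classes of games as a future direction. Our first result shows that, for ADC in identical-interest games, no positive discount factor is small enough. In Markov potential games, independent policy gradient converges \citep{LOPP}. Moreover, \citet{MWPS} allow agent-dependent step sizes in a best-response actor-critic whose values move \emph{faster} than its strategies. They prove convergence to the smallest superlevel set of the potential that contains the approximate equilibria. ADC orders these two timescales in the opposite way.

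On the negative side, \citet{Chen} constructed cycles of single-agent optimistic policy iteration when different \emph{states} are updated at different rates. In our examples, each slow critic updates all states at the same rate. That small deviations from a potential can accumulate along a long improvement path is familiar from near-potential games \citep{COP}. Here the game has exactly identical interests, and the learning process must generate the deviations itself. We borrow the idea of a payoff matrix supported on a path from the fictitious-play lower bound of \citet{PPSC}.

Sections \ref{sec:games} and \ref{sec:adc} recall the model and the dynamics. Section \ref{sec:results} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:examples} evaluates the first construction for concrete parameters, and Section \ref{sec:end} concludes.

\textbf{Notations.} Superscripts index agents, and $-i$ denotes the agents other than $i$. Norms are maximum norms. Functions of action profiles are extended multilinearly to mixed profiles.

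\section{Stochastic Games}\label{sec:games}

An $n$-agent stochastic game has a finite state set $\State$, finite action sets $\Action^i$, bounded rewards with means $r^i(s,a)$, a transition kernel $p$, and a discount factor $\gamma\in(0,1)$. For a Markov stationary profile $\pi$, let $V^i(s,\pi)$ be agent $i$'s expected discounted sum of rewards from state $s$. The \emph{Nash gap} is
\[
\Gap(\pi):=\max_{i,s}\Big(\max_{\hat\pi^i}V^i(s,\hat\pi^i,\pi^{-i})-V^i(s,\pi)\Big).
\]
It is continuous and vanishes exactly at the Markov stationary equilibria.

\begin{definition}
The game has \emph{identical interests} if $r^1=\dots=r^n$. It is a \emph{Markov potential game} if there is a function $\Phi(s,\pi)$ such that $V^i(s,\pi)-\Phi(s,\pi)$ does not depend on $\pi^i$, for every $i$ and $s$.
\end{definition}

\section{Actor-Dual-Critic Learning Dynamics}\label{sec:adc}

Fix an exploration rate $\epsilon\in(0,1)$. Agent $i$ keeps a fast critic $q^i$, an actor $\mu^i$, and a slow critic $v^i$. The critics start at zero and the actor starts uniform. At stage $k$, the agent draws $a_k^i$ from $\pi_k^i(s_k)$, where
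\[
\pi_k^i(s):=(1-\epsilon)\mu_k^i(s)+\epsilon\,\mathrm{Uniform}(\Action^i).
\]
It receives $r_k^i$ and updates, for all $(s,a^i)$,
\begin{subequations}\label{eq:adc}
\begin{align}
q_{k+1}^i(s,a^i)&=q_k^i(s,a^i)+\lambda_k\frac{\mathbb I_{\{(s,a^i)=(s_k,a_k^i)\}}}{\pi_k^i(a^i\mid s)}\big(r_k^i+\gamma v_k^i(s_{k+1})-q_k^i(s,a^i)\big),\\
\mu_{k+1}^i(s)&=\mu_k^i(s)+\alpha_k\big(\br(q_k^i(s,\cdot))-\mu_k^i(s)\big),\\
v_{k+1}^i(s)&=v_k^i(s)+\beta_k^i\big(\pi_k^i(s)^Tq_k^i(s,\cdot)-v_k^i(s)\big).
\end{align}
\end{subequations}
Here $\br$ is a fixed function that selects a maximizing action. We call $\br(q_k^i(s,\cdot))$ the \emph{chosen} action and $\br(0)$ the \emph{default} action. This is Algorithm 1 of \citet{DAS}, except that $\beta_k^i$ may depend on $i$.

\section{Main Results}\label{sec:results}

\subsection{Effective Stochastic Game Formulation}
Following \citet{DAS}, we absorb exploration into the game. For a function $F$ of action profiles, let $F_\epsilon(a)$ be its expectation when each $a^i$ is independently replaced by a uniform action with probability $\epsilon$. The \emph{effective game} has rewards $r^i_\epsilon$, kernel $p_\epsilon$, and Nash gap $\Gap_\epsilon$. Playing $\mu$ there is equivalent to playing $\pi$ in the original game, so $\Gap(\pi)\ge\Gap_\epsilon(\mu)$. Conversely, Proposition 1 of \citet{DAS} shows that $\Gap_\epsilon(\mu)=0$ implies
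\begin{equation}\label{eq:threshold}
\Gap(\pi)\le \frac{2\epsilon}{(1-\gamma)^2}\max_{i,s,a}|r^i(s,a)|.
\end{equation}

Exploration can be inverted. For one agent, $F\mapsto(1-\epsilon)F+\epsilon\,\mathrm{mean}(F)$ has inverse $F\mapsto(F-\epsilon\,\mathrm{mean}(F))/(1-\epsilon)$. With two agents, we may therefore prescribe $F_\epsilon$ freely, and
\begin{equation}\label{eq:invert}
\|F\|\le\|F_\epsilon\|/\sigma,\qquad\text{where }\sigma:=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2.
\end{equation}

\subsection{Three-timescale Dynamics}

\begin{assumption}[Step Sizes]\label{as:step}
For some $\frac12<\rho_\lambda<\rho_\alpha<1$ and $c_1,\dots,c_n>0$,
\[
\lambda_k=(k+1)^{-\rho_\lambda},\qquad\alpha_k=(k+1)^{-\rho_\alpha},\qquad\beta_k^i=\min\{1,c_i/(k+1)\}.
\]
\end{assumption}

\begin{assumption}[Reachability]\label{as:reach}
All transition probabilities are positive.
\end{assumption}

The \emph{actor time} and \emph{slow time} of an interval of stages are the sums of $\alpha_k$ and of $\beta_k^1$ over it. Late intervals of bounded actor time have vanishing slow time.

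\subsection{Convergence and Non-convergence Results}
Theorem 2 of \citet{DAS} states that $\Gap_\epsilon(\mu_k)\to0$ almost surely in identical-interest games when all $c_i=1$ and, in addition, $\rho_\alpha\ge\frac32\rho_\lambda$ and $\rho_\alpha+\rho_\lambda>\frac32$. Our first result shows that any mismatch between the constants destroys this conclusion.

\begin{theorem}[Unequal Slow Critics]\label{thm:unequal}
Fix $\gamma,\epsilon,\eta\in(0,1)$ and step sizes satisfying Assumption \ref{as:step} with $c_1>c_2$. There is a two-agent identical-interest game satisfying Assumption \ref{as:reach}, with three states, deterministic rewards in $[-1,1]$, and at most
\[
3+\frac{140}{\gamma\sigma(1-c_2/c_1)}
\]
actions per agent, with the following property. From a designated initial state, with probability at least $1-\eta$, the actors do not converge and
\begin{equation}\label{eq:gap}
\Gap(\pi_k)\ge\Gap_\epsilon(\mu_k)\ge\frac{\sigma^2}{64}\cdot\frac{\gamma}{1-\gamma}
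\end{equation}
on a set of stages of lower density at least $1-\eta$.
\end{theorem}

The bound \eqref{eq:gap} does not depend on $c_1/c_2$, and it exceeds \eqref{eq:threshold} whenever $\epsilon\le\gamma(1-\gamma)/150$. For $\gamma\ge\frac12$ and $\epsilon\le\frac12$, it is within an absolute constant factor of the largest possible gap, $2/(1-\gamma)$.

\begin{theorem}[Equal Slow Critics]\label{thm:equal}
Suppose that Assumptions \ref{as:step} and \ref{as:reach} hold with $c_1=\dots=c_n$. In every identical-interest game, $\Gap_\epsilon(\mu_k)\to0$ almost surely.
\end{theorem}

Agents whose actions have no effect can be added to the first construction without changing its analysis. We thus obtain an exact characterization.

\begin{corollary}
Fix $n\ge2$, $\gamma,\epsilon\in(0,1)$, and step sizes satisfying Assumption \ref{as:step}. Then $\Gap_\epsilon(\mu_k)\to0$ almost surely in all identical-interest games satisfying Assumption \ref{as:reach} if and only if $c_1=\dots=c_n$.
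\end{corollary}

The last result covers the algorithm of \citet{DAS} with no modification.

\begin{theorem}[Markov Potential Games]\label{thm:mpg}
Fix $\gamma,\epsilon,\eta\in(0,1)$ and step sizes satisfying Assumption \ref{as:step} with $c_1=c_2$. There is a two-agent Markov potential game satisfying Assumption \ref{as:reach}, with four states, action sets $\{0,1\}$, and deterministic rewards in $[-2,2]$, such that:
\begin{enumerate}
\item[(a)] Actions matter at only one state. There, action $0$ is strictly dominant for each agent, and $(0,0)$ maximizes both agents' values.
\item[(b)] From a designated initial state, with probability at least $1-\eta$, each actor's weight on action $1$ at the state in (a) has limit inferior $0$ and limit superior $1$, and
\[
\limsup_{k\to\infty}\Gap_\epsilon(\mu_k)\ge10^{-5}\,\frac{\gamma^2(1-\epsilon)^2}{1-\gamma}.
\]
\end{enumerate}
\end{theorem}

This gap also exceeds \eqref{eq:threshold} for all sufficiently small $\epsilon$.

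\section{Convergence and Non-convergence Analysis}\label{sec:proofs}

We first control the sampling noise. The three theorems then follow from pathwise arguments.

\subsection{Tracking by the Fast Critic}
Define the effective stage payoff and the tracking error by
\begin{align*}
\oQ_k^i(s,a)&:=r^i_\epsilon(s,a)+\gamma\sum_{s'}p_\epsilon(s'\mid s,a)v_k^i(s'),\\
\delta_k^i(s,a^i)&:=r^i(s,a^i,\pi_k^{-i}(s))+\gamma\sum_{s'}p(s'\mid s,a^i,\pi_k^{-i}(s))v_k^i(s')-q_k^i(s,a^i).
\end{align*}
If $\|\delta_k^i(s,\cdot)\|\le\zeta$, then agent $i$'s chosen action at $s$ is a $2\zeta$-best response to $\mu_k^{-i}(s)$ for the payoff $\oQ_k^i(s,\cdot)$, and
\begin{equation}\label{eq:slow}
v_{k+1}^i(s)=v_k^i(s)+\beta_k^i\big(\oQ_k^i(s,\mu_k(s))-v_k^i(s)\pm\zeta\big).
\end{equation}
Here and below, $\pm\zeta$ stands for a term of absolute value at most $\zeta$.

Fix $\rho_\lambda<\omega'<\omega<\rho_\alpha$ and let $I_k:=\{k-\lceil k^\omega\rceil,\dots,k-1\}$. A state is \emph{well visited at $k$} if it occurs at least $k^{\omega'}$ times during $I_k$.

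\begin{proposition}\label{prop:track}
There are a sequence $\bar\delta_k\to0$ and a summable sequence $\eta_k$, neither depending on the transition kernel, such that the following holds with probability at least $1-\eta_k$. For every $i$ and every $s$ that is well visited at $k$, we have $\|\delta_k^i(s,\cdot)\|\le\bar\delta_k$.
\end{proposition}

\begin{proof}
Once $\lambda_k\le\epsilon/\max_i|\Action^i|$, all updates are convex combinations. Since $\gamma<1$, the iterates are bounded by a deterministic constant that does not depend on $p$. Fix $(i,s,a^i)$ and put $\chi_l:=\mathbb I_{\{s_l=s\}}$. Then
\[
\delta_{l+1}=(1-\lambda_l\chi_l)\delta_l-\lambda_l\xi_l+O(\alpha_l),
\]
where the $\xi_l$ are bounded martingale differences. Let $B_l:=\sum_{j\in I_k,\,j<l}\lambda_j\xi_j$. For $l\in I_k$,
\[
\delta_{l+1}+B_{l+1}=(1-\lambda_l\chi_l)(\delta_l+B_l)+\lambda_l\chi_lB_l+O(\alpha_l).
\]
If $s$ is well visited, this gives
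\[
|\delta_k|\le O\big(\exp(-k^{\omega'}\lambda_k)\big)+2\max_l|B_l|+O(k^{\omega-\rho_\alpha}).
\]
Put $a:=(2\rho_\lambda-1)/4$, so that $\sum_{l\in I_k}\lambda_l^2=O(k^{-4a})$. By the maximal Azuma inequality, $\max_l|B_l|\le k^{-a}$ except with probability $2\exp(-\Omega(k^{2a}))$.
\end{proof}

Under Assumption \ref{as:reach}, Azuma's inequality and the Borel--Cantelli lemma show that, almost surely, all states are well visited at all large $k$. Hence $\delta_k^i\to0$ almost surely.

For the examples, we also need to control the early stages. Each example is specified by a set $\State_0$ of \emph{working states}, rewards on $\State_0$, and a \emph{tilt} $b(s'\mid s,a)$ on $\State_0$ with $\sum_{s'}b(s'\mid s,a)=0$ and $|b|\le1/(2|\State_0|)$. We add an initial \emph{waiting state} $w$ with zero rewards. For $s,s'\in\State_0$ and parameters $p_0,p_1\in(0,\frac14]$, we set
\begin{align*}
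p(w\mid w,a)&=1-p_0,&p(s'\mid w,a)&=p_0/|\State_0|,\\
p(w\mid s,a)&=p_1,&p(s'\mid s,a)&=(1-p_1)/|\State_0|+b(s'\mid s,a).
\end{align*}
Assumption \ref{as:reach} holds. For $s\in\State_0$, we have
\begin{equation}\label{eq:tilt}
\oQ_k^i(s,a)=r_\epsilon^i(s,a)+\gamma\sum_{s'\in\State_0}b_\epsilon(s'\mid s,a)v_k^i(s')+(\text{a term independent of }s,a).
\end{equation}

\begin{proposition}\label{prop:start}
For any $\zeta,\eta>0$ and $K$, there are $p_0,p_1\le\zeta$ such that, with probability at least $1-\eta$, some stage $k_0\ge K$ satisfies the following for all $i$ and $s\in\State_0$:
\[
\|v_{k_0}^i\|\le\zeta,\qquad\mu_{k_0}^i(\br(0)\mid s)\ge1-\zeta,\qquad\sup_{k\ge k_0}\|\delta_k^i(s,\cdot)\|\le\zeta.
\]
\end{proposition}

\begin{proof}
Let $\tau$ be the first stage outside $w$. At stage $\tau$, the critics are zero and, since $\alpha_0=1$, the actors equal the default actions. Let $k_0$ be the first stage whose window $I_{k_0}$ starts after $\tau$. Then $k_0-\tau=O(\tau^\omega)$ with $\omega<\rho_\alpha$. So $k_0\ge K$ and the first two claims hold whenever $\tau\ge K_1$, for a large constant $K_1$.

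We now exclude five events, each of probability at most $\eta/5$.
\begin{enumerate}
\item Enlarge $K_1$ so that $\bar\delta_k\le\zeta$ for $k\ge K_1$, and exclude a failure of Proposition \ref{prop:track} at any such $k$.
\item For $s\in\State_0$, the event $\{s_{l-1}=w\text{ or }s_l=s\}$ has conditional probability at least $1/(4|\State_0|)$. Using Azuma's inequality, enlarge $K_1$ and exclude that, for some $s$ and $k\ge K_1$, it occurs for fewer than $k^{\omega'}$ stages $l\in I_k$.
\item The constant $K_1$ does not depend on $p_0,p_1$. Take $p_0$ small and exclude $\tau<K_1$.
\item Each working state has conditional probability at least $p_0/|\State_0|$ at every stage $l\geq1$. Take $K_2$ large, independently of $p_1$, and exclude that a working state is not well visited at some $k\ge K_2$.
\item Take $p_1$ small and exclude a return to $w$ by stage $K_2$.
\end{enumerate}
Outside these events, all working states are well visited at all $k\ge k_0$, which gives the third claim.
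\end{proof}

The waiting state only raises the probability of cycling. Both examples have a working state $0$ with zero rewards. If we delete $w$, start at $0$, and condition on staying there for $K_1$ stages, then the same estimates give the conclusion of Proposition \ref{prop:start} with positive probability.

\subsection{Proof for Unequal Slow Critics}\label{sec:unequal}

\subsubsection{Game Construction}
Set
\[
\varrho:=\frac{c_2}{c_1},\quad h:=2^{-\varrho},\quad y_*:=\frac1{1+h},\quad\theta:=\frac{2/3-y_*}{4},\quad\kappa:=\frac{\gamma\sigma}4,\quad m:=\Big\lceil\frac1{\kappa\theta}\Big\rceil,
\]
and $N:=2m+4$. Since $\theta=(2^{1-\varrho}-1)/(12(1+h))$, we have $(1-\varrho)/35\le\theta\le1/24$.

Arrange actions $a_0,\dots,a_{N-1}$ on a cycle, with indices modulo $N$. Agent 1 owns the even actions and agent 2 owns the odd ones. Each has $m+2$ actions, within the claimed bound. Label them so that $a_0$ and $a_1$ are the default actions. \emph{Edge $j$} is the action profile $\{a_j,a_{j+1}\}$. For real $x$, let $f(a;x):=-1$ if $a$ is not an edge, and let $f(a;x):=f_j(x)$ on edge $j$, where
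\begin{align*}
f_{2l}&=1-\tfrac lm\quad(0\le l\le m),& f_1(x)&=1+\kappa(x-\tfrac23),\\
f_{2l+1}(x)&=1-\tfrac lm+\kappa(x-\tfrac23+\theta)\quad(1\le l<m),& f_{2m+1}(x)&=\kappa(\tfrac13-x),\\
f_{2m+2}&=\tfrac13,& f_{2m+3}&=\tfrac23.
\end{align*}
Thus edge $0$ pays $1$, a long staircase descends to edge $2m$, which pays $0$, and four steps lead back up. Write $f(a;x)=R(a)+B(a)x$, so that $|R|\le1$ and $|B|\le\kappa$.

Take $\State_0=\{0,1\}$. At state $0$, the reward and tilt are zero. At state $1$, prescribe
\[
r_\epsilon(1,a)=\sigma R(a),\qquad b_\epsilon(1\mid1,a)=-b_\epsilon(0\mid1,a)=B(a)/\gamma.
\]
By \eqref{eq:invert}, $|r|\le1$ and $|b|\le\frac14$, as required.

Let $x_k^i:=(v_k^i(1)-v_k^i(0))/\sigma$, and write $\mu_k$ for $\mu_k(1)$. We work on the event of Proposition \ref{prop:start}, applied with $\sigma\zeta/2$ in place of $\zeta$. By \eqref{eq:slow} and \eqref{eq:tilt}, for $k\ge k_0$, agent $i$ chooses a $\zeta$-best response for the payoff $f(\cdot\,;x_k^i)$, and
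\begin{equation}\label{eq:x}
x_{k+1}^i=x_k^i+\beta_k^i\big(f(\mu_k;x_k^i)-x_k^i\pm\zeta\big),\qquad|x_{k_0}^i|\le\zeta.
\end{equation}

We fix constants in the following order: a small $\varphi\le\min\{\theta/4,10^{-3}\}$; then $d:=\kappa\varphi$ and a small $\nu\le d/(10^4N)$; then a small $\zeta\le\nu$; and finally a large $K$. In this subsection, constants in $O(\varphi)$ are absolute, and $o(1)$ terms vanish as $K\to\infty$. We analyze the dynamics as long as
\begin{equation}\label{eq:region}
-\tfrac12\le x^1\le1\qquad\text{and}\qquad-\tfrac12\le x^2\le\tfrac23-3\theta.
\end{equation}
Section \ref{sec:return} shows that \eqref{eq:region} never fails.

\subsubsection{Motion of the Actors}
\emph{Step $j$} leads from edge $j$ to edge $j+1$. It is made by the owner $i$ of $a_j$, who switches to $a_{j+2}$ and perceives the gain $G_j:=f_{j+1}(x^i)-f_j(x^i)$. Under \eqref{eq:region},
\begin{equation}\label{eq:gains}
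\begin{aligned}
&G_j\ge\kappa\theta\quad(j\text{ odd or }j=2m+2),&&\quad G_{2l}=\kappa(x^1-\tfrac23+\theta)\quad(1\le l<m),\\
&G_0=\kappa(x^1-\tfrac23),&&\quad G_{2m}=\kappa(\tfrac13-x^1).
\end{aligned}
\end{equation}
A step is \emph{open} if its gain is at least $d$, and \emph{shut} if its gain is at most $-d$. Odd steps are always open. We call steps $0$ and $2m$ the \emph{gates}. Their thresholds are $t_0=\frac23$ and $t_{2m}=\frac13$, and the corresponding edges pay $z_0=1$ and $z_{2m}=0$.

Let $u_j$ be the weight of $a_j$ in its owner's actor. Call $a_j$ \emph{light} if $u_j\le\nu$. A light action stays light while it is not chosen. Any action that is not chosen for actor time $\log(1/\nu)$ becomes light.

The owner's perceived payoff from $a_j$, plus one, is
\[
S_j=u_{j-1}g_{j-1}+u_{j+1}g_j,
\]
where $g_l:=1+f_l\in[\frac12,3]$ is evaluated at that owner's $x^i$. Hence
\begin{equation}\label{eq:score}
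S_{j+2}-S_j=u_{j+1}G_j+u_{j+3}g_{j+2}-u_{j-1}g_{j-1}.
\end{equation}
Some action of the opponent has weight at least $2/N$, so each agent has an action with $S_j\ge1/N$. Therefore, if a $2\zeta$-best response has one light neighbor on the cycle, then its other neighbor has weight at least $1/(4N)$. Since $d/(4N)-3\nu>2\zeta$, \eqref{eq:score} gives three rules, all valid for $2\zeta$-best responses:
\begin{enumerate}
\item[(i)] If step $j$ is open and $a_{j-1}$ is light, then $a_j$ is not chosen.
\item[(ii)] If step $j$ is shut and $a_{j+3}$ is light, then $a_{j+2}$ is not chosen.
\item[(iii)] An action with two light neighbors is not chosen.
\end{enumerate}

The actors \emph{rest on edge $j$} if all actions except $a_j,a_{j+1}$ are light. At stage $k_0$, they rest on edge $0$. By (i)--(iii), a rest on edge $j\in\{0,2m\}$ continues while gate $j$ is shut. The next proposition shows that the actors then move all the way to the other gate.

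\begin{proposition}\label{prop:passage}
Let $\{j,j'\}=\{0,2m\}$. Suppose that the actors rest on edge $j$ at a stage when gate $j$ has just ceased to be shut. Then, within slow time $12\varphi$, they rest on edge $j'$. Until then, $|x^1-t_j|\le2\varphi$.
\end{proposition}

\begin{proof}
Write $t=t_j$ and $z=z_j$. Shift the indices so that $j=0$ and $j'\in\{4,2m\}$. Initially, $|x^1-t|\le\varphi$.

\emph{Agent 2 starts to move.} While $u_3<0.01$, only $a_0,\dots,a_3$ are chosen. Indeed, if all other actions are light, then $u_1\ge0.98$. So agent 1's other actions have $S_l\le0.06$, whereas $S_0\ge0.49$. Agent 2's other actions are excluded by (i) and (iii).

If also $|x^1-t|\le2\varphi$, then $|G_0|\le2\kappa\varphi$, and so $|f(\mu;x^1)-z|\le0.07$. Since $|z-t|=\frac13$, \eqref{eq:x} moves $x^1$ toward $z$ by at least $\beta_k^1/5$ per stage. Unless $u_3$ reaches $0.01$ first, the gate is therefore open after slow time $10\varphi+o(1)$ and stays open. Rule (i) then excludes $a_0$ and, once $a_0$ is light, $a_1$. So $u_3$ reaches $0.01$ within bounded actor time. In either case, there is a first stage $k_1$ with $u_3\ge0.01$. It comes within slow time $11\varphi$, and $|x^1-t|\le\varphi+o(1)$ until then.

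The rest of the argument takes actor time bounded in terms of $N$ and $\nu$, during which $x^1,x^2$ move by $o(1)$. We may therefore freeze them at stage $k_1$ and treat all choices as $2\zeta$-best responses. By \eqref{eq:gains}, steps $1,\dots,j'-1$ are open, gate $j'$ is shut, and $|G_0|\le1/2000$. The actions $a_{j'+2},\dots,a_{N-1}$ are light, and there are at least two of them. They are never chosen: (ii) excludes the first, (i) the last, and (iii) the others.

\emph{The move becomes irreversible.} For actor time $0.01$ after $k_1$, we have $u_1\ge0.96$ and $u_3\ge0.009$. By \eqref{eq:score}, $S_2-S_0\ge0.004-3\nu$. Moreover, $S_2\ge0.48$, while agent 1's remaining actions have $S_l\le0.12$. So agent 1 chooses $a_2$ throughout this interval.

Consider $W:=u_2G_1-u_0g_0$, evaluated at $x^2$. Action $a_3$ was chosen at stage $k_1-1$ and $a_4$ is light, so \eqref{eq:score} gives $W\ge-5\nu-o(1)$ at stage $k_1$. Each choice of $a_2$ replaces $W$ by $(1-\alpha_k)W+\alpha_kG_1$, and $G_1\ge d$. Thus $W\ge d/200$ at the end of the interval. At that stage,
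\begin{equation}\label{eq:cone}
u_0g_0\le(G_1-d/200)\,u_2\qquad\text{and}\qquad u_1\le200\,u_3.
\end{equation}
Neither $a_0$ nor $a_1$ can be chosen while \eqref{eq:cone} holds. If $a_0$ were chosen, then $u_1\ge1/(4N)$, and
\[
S_2-S_0\ge u_1\big(\tfrac1{400}-\tfrac1{2000}\big)-3\nu>2\zeta.
\]
If $a_1$ were chosen, then $S_1\le u_2(G_1+g_1)\le3u_2$ would give $u_2\ge1/(4N)$, and so $S_3-S_1\ge u_2d/200>2\zeta$. At each stage, the left sides in \eqref{eq:cone} are therefore multiplied by $1-\alpha_k$, and the right sides by at least that factor. Hence \eqref{eq:cone} persists.

\emph{The move is completed.} Now $a_0$ and $a_1$ become light and stay light. Rule (i) then excludes $a_2,a_3,\dots,a_{j'-1}$ in turn, each becoming light after a further actor time $\log(1/\nu)$. At the end, the actors rest on edge $j'$.
\end{proof}

\subsubsection{Persistence of the Mismatch}\label{sec:return}
The trajectory alternates between rests, which end when the gate ceases to be shut, and the passages of Proposition \ref{prop:passage}. In a passage, both $x^i$ move by $O(\varphi)$. In a rest on edge $j$ that starts at stage $k$, we have $|f(\mu;x^i)-z_j|\le3N\nu\le\varphi$, so
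\begin{equation}\label{eq:rest}
x_{k'}^i-z_j=\Lambda^i\,(x_k^i-z_j)+O(\varphi),\qquad\Lambda^i:=\prod_{l=k}^{k'-1}(1-\beta_l^i).
\end{equation}
In particular, every rest ends. Taking logarithms shows that $\Lambda^2=(\Lambda^1)^\varrho+o(1)$.

In the first rest, $|x^1-z_j|$ falls from $1+O(\varphi)$ to $\frac13+O(\varphi)$. In each later rest, it falls from $\frac23+O(\varphi)$ to $\frac13+O(\varphi)$. Thus $\Lambda^2$ decreases to $3^{-\varrho}+O(\varphi)$ in the first rest and to $h+O(\varphi)$ in each later one. Let $y_l$ be the value of $x^2$ at the end of the $l$th rest on edge $0$. Then
\[
y_1=1-3^{-\varrho}+O(\varphi),\qquad y_{l+1}=1-h(1-hy_l)+O(\varphi).
\]
The map $y\mapsto1-h(1-hy)$ is an increasing contraction with fixed point $y_*$. Moreover, $0<1-3^{-\varrho}\le y_*$, because $3^\varrho\le1+2^\varrho$. For small $\varphi$, it follows that $0\le y_l\le y_*+O(\varphi)/(1-h^2)$.

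The estimate \eqref{eq:rest} also holds partway through a rest. Hence, up to and including any first stage at which \eqref{eq:region} fails,
\[
-O(\varphi)\le x^1\le\tfrac23+O(\varphi),\qquad-O(\varphi)\le x^2\le y_*+\frac{O(\varphi)}{1-h^2}.
\]
Since $y_*=\frac23-4\theta$, these bounds imply \eqref{eq:region} for small $\varphi$. So \eqref{eq:region} never fails, and the actors alternate between edges $0$ and $2m$ forever.

\subsubsection{Nash Gap}
Suppose that the actors play edge $j\in\{0,2m\}$ exactly. The effective tilt there is zero, so the true values satisfy $V(1)-V(0)=\sigma z_j$. Switching to $a_{j+2}$ gives agent 1 the one-stage advantage
\[
\sigma\big(f_{j+1}(z_j)-z_j\big)=\sigma\kappa/3=\gamma\sigma^2/12.
\]
Its total gain is this advantage times the expected discounted number of visits to state $1$ under the deviation. Every working state leads to state $1$ with probability at least $\frac14-\frac{p_1}2$. For small $p_1$, that number is thus at least $1/(5(1-\gamma))$ from state $1$, and the gap is at least $\gamma\sigma^2/(60(1-\gamma))$. Values are Lipschitz in $\mu$, uniformly in $p_0,p_1$. For small $\nu$, \eqref{eq:gap} therefore holds throughout every rest.

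Finally, the slow time between stages $k$ and $k'$ is $c_1\log(k'/k)+o(1)$. A passage that starts at stage $k$ thus contains at most $(e^{13\varphi/c_1}-1)k$ stages. Each rest takes slow time at least $\frac12$, so the starting stages of the passages grow geometrically, at a rate bounded below independently of $\varphi$. For small $\varphi$, the passages have upper density at most $\eta$. This proves Theorem \ref{thm:unequal}. \qed

\subsection{Proof for Equal Slow Critics}
\citet{DAS} control the mismatch through a decay rate. We use only the fact that it tends to zero. The next proposition explains why this is enough: with fixed action sets, vanishing errors cannot produce a descent like the one above.

\subsubsection{Approximate Monotonicity}

\begin{proposition}\label{prop:ratchet}
Fix the action sets and $C,\eta>0$. There is $\zeta>0$ with the following property. Let $M_0\le\dots\le M_L$ be entrywise ordered common payoffs with $\|M_l\|\le C$, let $x_0,\dots,x_L$ be mixed profiles, and put $\psi_l:=M_l(x_l)$. Suppose that, whenever $\psi_{l+1}<\psi_l$, the decrease is at most $\zeta$ and $x_l$ is a $\zeta$-equilibrium of $M_l$. Then $\psi_L\ge\psi_0-\eta$.
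\end{proposition}

\begin{proof}
Otherwise, take counterexamples with $\zeta\to0$. Along a subsequence, the intervals $(\psi_L,\psi_0)$ contain a common open interval $I$. For $z\in I$, let $l(z)$ be the least $l$ with $\psi_{l+1}<z$. Then $M_{l(z)}$ is nonincreasing in $z$, and it has a $\zeta$-equilibrium with payoff in $[z,z+\zeta]$. By Helly's selection theorem, a further subsequence converges pointwise to a nonincreasing function $M(z)$. By compactness, each $M(z)$ has an equilibrium with payoff $z$.

Subtract $z$ from every entry of $M(z)$ to obtain $P(z)$. Then $P(z)$ lies in the set $\mathcal Z$ of common payoffs that have an equilibrium with payoff zero. For $z'>z$, every entry of $P(z)-P(z')$ is at least $z'-z$.

The set $\mathcal Z$ is semialgebraic. We use two standard facts \citep[Chapters 6 and 7]{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many embedded $C^1$ cells, compatible with finitely many given semialgebraic subsets, on each of which the map is $C^1$. Thus $\mathcal Z$ is a finite union of cells, each carrying a $C^1$ selection of zero-payoff equilibria with constant supports.

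Some cell contains $P(z)$ for a set of $z$ of positive measure. Monotone functions are differentiable almost everywhere, so this set has a non-isolated point $z$ at which $P$ is differentiable. Let $z'\to z$ within the set, and let $x,x'$ be the selected equilibria. Then $\|x'-x\|=O(|z'-z|)$. Since $x'$ has the same supports as the equilibrium $x$, the expansion of $P(z)(x')$ about $x$ has no first-order term. Therefore
\[
|z'-z|\le\big|(P(z)-P(z'))(x')\big|=\big|P(z)(x')\big|=O(|z'-z|^2),
\]
a contradiction.
\end{proof}

Now write $\beta_k$ for the common step size and fix a sample path on which $\delta_k^i\to0$. In this subsection, $o(1)$ refers to $k\to\infty$. By \eqref{eq:slow},
\[
\|v_{k+1}^i-v_{k+1}^1\|\le(1-(1-\gamma)\beta_k)\|v_k^i-v_k^1\|+o(\beta_k),
\]
so $v_k^i-v_k^1\to0$. Write $v_k=v_k^1$ and $\oQ_k=\oQ_k^1$, and define
\[
Y_k(s):=\oQ_k(s,\mu_k(s))-v_k(s),\qquad\underline Y_k:=\min_sY_k(s).
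\]
Let $\Gamma_k(s)\ge0$ be the sum of the agents' best-response gains at $\mu_k(s)$ in the stage game $\oQ_k(s,\cdot)$. All agents choose $o(1)$-best responses in this game, so multilinearity gives
\begin{equation}\label{eq:ascent}
\oQ_k(s,\mu_{k+1}(s))-\oQ_k(s,\mu_k(s))=\alpha_k\big(\Gamma_k(s)+o(1)\big).
\end{equation}

On an interval $[k,k']$ of bounded slow time, the payoffs
\[
M_l:=\oQ_l(s,\cdot)-\gamma\sum_{j=k}^{l-1}\min_{s'}\big(v_{j+1}(s')-v_j(s')\big)
\]
are bounded and entrywise nondecreasing. By \eqref{eq:ascent}, Proposition \ref{prop:ratchet} applies with $x_l=\mu_l(s)$ and $\zeta=o(1)$. Since $v_{l+1}-v_l=\beta_l(Y_l+o(1))$, it yields
\begin{equation}\label{eq:Y}
Y_{k'}(s)\ge Y_k(s)+\sum_{l=k}^{k'-1}\beta_l\big(\gamma\underline Y_l-Y_l(s)\big)-o(1),
\end{equation}
uniformly over intervals whose slow time is at most any fixed bound.

Take a constant $y\le\gamma\liminf_l\underline Y_l$. Put $D_l:=Y_l(s)-y$ and $A_l:=D_l+\sum_{j=k}^{l-1}\beta_jD_j$. By \eqref{eq:Y}, $A_l$ is within $o(1)$ of its running maximum $\hat A_l$. The sequence $\tilde D_l:=D_l+\hat A_l-A_l$ satisfies $\tilde D_{l+1}\ge\tilde D_l-\beta_lD_l\ge(1-\beta_l)\tilde D_l$. If $[k,k']$ has bounded slow time $t$, it follows that
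\begin{equation}\label{eq:exp}
Y_{k'}(s)-y\ge e^{-t}\big(Y_k(s)-y\big)-o(1).
\end{equation}
Taking $y=\gamma\liminf\underline Y_l$ and then $t$ large gives $\liminf\underline Y_l\ge\gamma\liminf\underline Y_l$. Hence $\liminf\underline Y_l\ge0$, and \eqref{eq:exp} holds with $y=0$.

\subsubsection{Limit Characterization}
An equilibrium of the effective game is a critical point of the total value $\sum_sV(s,\mu)$, restricted to the relative interior of the face that contains it. The total value is smooth. By Sard's theorem, the total values of equilibria form a null set.

We claim that $\Sigma_k:=\sum_sv_k(s)$ converges. If not, there is a level $z$ outside that null set with $\Sigma_k\ge z>\Sigma_{k+1}$ infinitely often. At these stages, $\sum_sY_k(s)\le o(1)$, so $Y_k=o(1)$. By \eqref{eq:exp}, $Y_l=o(1)$ throughout the preceding unit of slow time, and hence $\Sigma_l=z+o(1)$ there. Sum \eqref{eq:ascent} over that interval and over the states. The left side is bounded, because it telescopes up to the variation of $\oQ_l$. The actor time tends to infinity, so $\sum_s\Gamma_l(s)=o(1)$ at some stage $l$ of the interval. At any limit point $(\mu,v)$ of these stages, $v$ is the value of $\mu$ and no one-stage deviation is profitable. Thus $\mu$ is an equilibrium with total value $z$, a contradiction.

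By \eqref{eq:exp}, $\Sigma$ increases by at least $(1-e^{-1})\sum_sY_k(s)-o(1)$ in the unit of slow time after $k$. Therefore $Y_k\to0$.

Finally, suppose that $\Gamma_k(s)\ge\eta>0$ infinitely often. By Lipschitz continuity, it stays above $\eta/2$ for a fixed positive actor time after each such late stage. Then \eqref{eq:ascent} raises $Y(s)$ by a fixed positive amount, since $v$ changes by only $o(1)$. This contradicts $Y_k\to0$. So $\Gamma_k\to0$, and every limit point of $\mu_k$ is an equilibrium of the effective game. This proves Theorem \ref{thm:equal}. \qed

\subsection{Proof for Markov Potential Games}

\subsubsection{Game Construction}
Take $\State_0=\{0,1,2\}$, with unit vectors $e_0,e_1,e_2$, and label the default actions $0$. Set
\[
g:=\gamma/6,\qquad\kappa:=\gamma^2/1000,\qquad\chi:=(1-\epsilon)\kappa/20.
\]
Rewards vanish except at state $1$, where
\[
r^1(1,a)=1-\tfrac\epsilon2-a^2-\chi a^1,\qquad r^2(1,a)=\tfrac\epsilon2-a^1-\chi a^2.
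\]
Thus action $1$ costs its user $\chi$ and costs the other agent $1$. The tilts are
\begin{gather*}
b(\cdot\mid0,a)=0,\qquad b(\cdot\mid2,a)=\tfrac16(e_1-e_0),\\
b(\cdot\mid1,a)=0.006\,(a^1+a^2)\big[g(e_1-e_0)-(e_2-e_0)\big].
\end{gather*}

Let $J(s)$ be the expected discounted number of visits to state $1$, starting from $s$, when both agents always play $0$. The Bellman equations at states $0$ and $2$ give $J(2)-J(0)=g(J(1)-J(0))$. Hence $\sum_{s'}b(s'\mid1,a)J(s')=0$ for every $a$. So $J$ solves the corresponding Bellman equation under every strategy profile, and
\[
V^i(s,\pi)=J(s)\,r^i(1,\pi(1)).
\]
This proves (a). It also shows that $\Phi(s,\pi)=-\chi J(s)\,\mathrm E_{a\sim\pi(1)}[a^1+a^2]$ is a potential.

\subsubsection{Motion of the Critics}
We work on the event of Proposition \ref{prop:start}. Here $o(1)$ terms vanish as $\zeta\to0$ and $K\to\infty$. Let $u^i$ be actor $i$'s weight on action $1$ at state $1$, and define
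\[
X^i:=\frac{v^i(1)-v^i(0)}{1-\epsilon}+\mathbb I_{\{i=2\}},\qquad Z^i:=\frac{v^i(2)-v^i(0)}{g(1-\epsilon)}+\mathbb I_{\{i=2\}},\qquad E^i:=X^i-Z^i.
\]
For exact values, $E^i$ would be zero. By \eqref{eq:tilt}, the perceived advantage of action $1$ is $(1-\epsilon)^2\kappa(E^i-0.05)$. For some $\zeta'=o(1)$, agent $i$ therefore chooses $1$ when $E^i$ is above the band $[0.05-\zeta',0.05+\zeta']$, and chooses $0$ when $E^i$ is below it.

Interpolate linearly in slow time. With $j$ denoting the other agent, \eqref{eq:slow} gives
\[
\dot X^i=1-u^j-X^i\pm\kappa(0.05+2|E^i|)+o(1),\qquad\dot Z^i=X^i-Z^i+o(1).
\]
At stage $k_0$, $(X^1,Z^1)=(0,0)+o(1)$ and $(X^2,Z^2)=(1,1)+o(1)$. As long as $|E^i|\le1.01$, the first error term is at most $0.0021$. It follows that $X^i$ and $Z^i$ remain in $[-0.003,1.003]$, and
\begin{equation}\label{eq:ode}
\dot X^i=1-u^j-X^i\pm0.003,\qquad\dot E^i=1-u^j-X^i-E^i\pm0.003.
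\end{equation}
Say that an agent is \emph{off} or \emph{on} if its weight is within $10^{-4}$ of $0$ or $1$, respectively. If agent $j$ is off or on, then \eqref{eq:ode} holds with $u^j$ replaced by $0$ or $1$. If $E^i$ crosses the band at speed at least $0.01$, then agent $i$ switches between off and on in slow time $o(1)$.

Say that a \emph{turn of agent $i$} starts when both agents are off and
\begin{equation}\label{eq:turn}
X^i\le0.1,\quad-0.2\le E^i\le0.02,\qquad X^j\ge0.975,\quad-0.01\le E^j<0.05-\zeta'.
\end{equation}
A turn of agent 1 starts at stage $k_0$.

\begin{proposition}\label{prop:turn}
If a turn of agent $i$ starts at slow time $0$, then agent $i$ is on and agent $j$ is off throughout $[\frac12,4]$, and a turn of agent $j$ starts at a finite time $T\ge4$.
\end{proposition}

\begin{proof}
As long as $j$ is off, \eqref{eq:ode} gives
\[
1-X^i(t)=W_0e^{-t}\pm0.003,\qquad E^i(t)=(E^i(0)+W_0t)e^{-t}\pm0.006,
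\]
where $W_0:=1-X^i(0)\in[0.9,1.003]$. We consider three intervals.
\begin{itemize}
\item On $[0,\frac12]$, we have $1-X^i\ge0.54$. So $\dot E^i\ge0.4$ whenever $E^i\le0.1$.
\item On $[\frac12,4]$, the unimodal function $(0.9t-0.2)e^{-t}$ exceeds $0.062$, as its endpoint values show. So $E^i\ge0.056$.
\item For $t\ge4$, we have $1-X^i\le0.022$. So $\dot E^i\le-0.015$ whenever $E^i\ge0.04$.
\end{itemize}
Thus $E^i$ crosses the band once upward before time $\frac12$, and once downward at a bounded time after $4$. Let $T$ be the time at which the second crossing is complete and agent $i$ is off again. Then $X^i(T)\ge0.978$ and $0.04\le E^i(T)<0.05-\zeta'$.

We check that $j$ does stay off until $T$. Until $i$ is on, \eqref{eq:ode} gives $X^j\ge0.974$ and $E^j\ge-0.011$. While $i$ is on, $1-u^i-X^j\le0.004$. In both periods, $\dot E^j<0$ whenever $E^j\ge0.04$, so $E^j$ cannot reach the band.

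Agent $i$ is on for a duration $L\ge3.5$. Let $X_1\in[0.974,1.003]$ and $E_1\in[-0.011,0.05]$ be the values of $X^j$ and $E^j$ at the start of that period. At its end,
\[
X^j=X_1e^{-L}\pm0.003\le0.034,\qquad E^j=(E_1-X_1L)e^{-L}\pm0.006\in[-0.12,0.006].
\]
The final switch changes these values by $o(1)$. Hence $j$ is off until $T$, and \eqref{eq:turn} holds at $T$ with the agents exchanged.
\end{proof}

By induction, the turns alternate forever. The actor time of the interval $[\frac12,4]$ in successive turns tends to infinity, so $\liminf u^i=0$ and $\limsup u^i=1$ for both agents. In the effective game, agent $i$ gains $(1-\epsilon)\chi J(1)u^i$ from state $1$ by switching to action $0$. For small $p_1$, we have $J(1)\ge1/(4(1-\gamma))$. This gives (b) and proves Theorem \ref{thm:mpg}. \qed

\section{Illustrative Examples}\label{sec:examples}

We evaluate the formulas of Section \ref{sec:unequal} at $\gamma=0.8$ and $\epsilon=0.002$, the values in the experiments of \citet{DAS}. The figures below are computed, not simulated.

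Let agent 1 use the constant from those experiments, $c_1=10$, and let agent 2 use the constant from their theorems, $c_2=1$. The game has $137$ actions per agent. Up to the small errors in the proof, $x^1$ oscillates between $1/3$ and $2/3$, while $x^2$ eventually oscillates between $0.483$ and $0.517$. As $p_1\to0$, agent 1's gains from deviating on the two resting edges tend to
\[
\frac{\sigma\kappa}{1-\kappa}\approx0.246\qquad\text{and}\qquad\frac{\sigma\kappa}{1+\kappa}\approx0.164.
\]
Both exceed the threshold \eqref{eq:threshold}, which is at most $0.1$. If the two constants differ by only one percent, the game has about $13{,}200$ actions per agent, and the two gains are unchanged.

\section{Concluding Remarks}\label{sec:end}

The actor-dual-critic dynamics need no communication during play, but their identical-interest guarantee requires exact agreement on the speed of the slow critic. With that agreement, timescale separation suffices. Without it, or with a Markov potential in place of the common reward, the critics' errors can sustain themselves indefinitely.

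The games in Theorem \ref{thm:unequal} grow as the mismatch shrinks, and we have not determined the smallest number of actions that permits cycling for a given mismatch. It would also be useful to find a payoff-based correction to the slow critic that restores convergence in both examples while keeping the zero-sum guarantee.

\end{document}
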